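# Power and Privacy Budgets Are Not Interchangeable: The Minimax Gap of Over-the-Air Federated Learning for Every Number of Aggregation Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the optimality gap of over-the-air federated learning depends jointly on the number of aggregation rounds, the sum power budget, and the per-device budget imposed by privacy or peak power. The local losses are convex, their average is smooth and strongly convex, and the dimension $d\ge4$ is fixed. For $N$ devices, we give a scheme and a converse that agree up to a factor $N^{o(1)}$ for every number of rounds. The converse allows arbitrary local training, coding and feedback. The two budgets behave differently. If privacy or peak power is binding, reaching the noise floor takes $\Theta(d\ln\ln N)$ rounds. If sum power is binding and the per-device budget has enough slack, it takes exactly $\lceil\ln2/\ln(1+1/d)\rceil$ rounds. This saving comes from allocating energy according to the curvature of the local losses, and no allocation fixed in advance can achieve it.

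**Index Terms:** Federated learning, over-the-air computation, differential privacy, aggregation rounds, minimax lower bounds.

## I. Introduction

In over-the-air federated learning (OTA-FL), devices transmit simultaneously and the base station (BS) observes a noisy sum of their signals. The noise limits accuracy, but it also provides differential privacy (DP) [2], [3]. A designer must therefore decide who transmits, at what amplitude, and how many times.

Yan *et al.* [1] posed this joint problem for federated averaging (FedAvg) under privacy, peak power and sum power constraints. They minimize an upper bound on the optimality gap over the scheduled set, the alignment coefficient and the number of rounds. In their solution, the three budgets act only through the minimum of three caps on one amplitude. This leaves two questions open. What is the smallest gap that *any* protocol can reach in $I$ rounds? Does it matter which budget is binding?

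Existing limits do not answer these questions. Jha, Mayekar and Tyagi [4] study coded oracle gradients on a point-to-point channel. Salehkaleybar, Sharifnassab and Golestani [5] settle one-round learning over bit-limited links when every local loss is smooth. For locally private convex optimization, the need for interaction was raised in [6] and proved in [7], which treats one round and asks about several. One-round linear queries are characterized in [8]. Lower bounds for selection are known in the pan-private and shuffle models [9] and for Gaussian aggregation [10]. To our knowledge, the dependence of the gap on the number of rounds has not been determined under the budgets of [1].

Our contributions are as follows.

- **The minimax gap.** Let $S_{\rm dev}$ and $S_{\rm sum}$ be the aggregate signal-to-noise ratios allowed by the per-device and sum budgets. The minimax gap after $I$ rounds is $N^{o(1)}(r_I^2+1/S_{\rm sum})$, where
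$$r_0=1,\qquad r_i=\Phi(r_{i-1}),\qquad \Phi(r)=\left(\frac{r^d}{\min\{rS_{\rm dev},\,S_{\rm sum}\}}\right)^{1/(d+1)}.\tag{1}$$
- **A matching scheme.** Each device transmits gradient differences on a dyadic tree, an idea taken from [5]. Convexity gives one bound on the energy of each device and a different bound on the total. These are the two terms in (1).
- **A converse for all protocols.** It concerns the empirical objective of [1] and remains valid far below the sampling error $N^{-1/2}$. The hard instance is a chain of hidden perturbations, in the spirit of pointer chasing [11].
- **The optimal number of rounds.** It is bounded when sum power is binding. When privacy or peak power is binding, it is doubly logarithmic, as in batched bandits [12].

The results are asymptotic in $N$ for fixed $d\ge4$ and comparable channel gains. Local computation and the number of channel uses per round are unrestricted. Our scheme uses polynomially many channel uses per round, whereas FedAvg uses $d$.

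### A. Organization

Section II gives the model. Section III analyzes the scheme. Section IV states the converse and derives the optimal number of rounds. Section V illustrates the rates, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Preliminaries

There are $N$ devices with local losses $L_k$ on $\mathcal M=[-1,1]^d$. The BS wants to minimize $L=\frac1N\sum_kL_k$. Throughout, $d\ge4$ is fixed, $N$ is large enough in terms of $d$, and the positive constants $c,C$ depend only on $d$.

**Assumption 1.** Each $L_k$ is convex and $\|\nabla L_k\|\le\varpi$. Its gradient is Lipschitz, with no bound on the Lipschitz constant.

**Assumption 2.** $L$ is $\varrho$-strongly convex and $\zeta$-smooth, and $\nabla L(m^*)=0$ for some $m^*\in\mathcal M$.

As in [1], only the global loss has a prescribed smoothness constant. We fix $\varrho=1$, $\zeta=2$ and $\varpi=2\sqrt d$, and call an instance *admissible* if both assumptions hold.

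### A. Over-the-Air Protocols

In round $i=1,\dots,I$, the BS receives
$$Y_i=\sum_{k=1}^Nu_{k,i}+Z_i,\qquad Z_i\sim\mathcal N(0,\mathrm{Id}),$$
and broadcasts it without error. Here $u_{k,i}$ is the transmitted signal multiplied by the gain $h_k$ and divided by the noise level $\sigma$.

The signal may have any fixed finite length. It may be any measurable function of $L_k$, of $Y_{<i}$, and of random coins, private or shared. After round $I$ the BS outputs $\hat m\in\mathcal M$. FedAvg with any scheduled set and any number of local steps is a special case.

### B. Power and Privacy Budgets

The *per-device budget* requires
$$\sum_i\|u_{k,i}\|^2\le\Theta\quad\text{for every device, local loss and history.}\tag{2}$$
The *sum budget* requires
$$\mathbb E\sum_{k,i}\|u_{k,i}\|^2\le\Gamma\quad\text{on every admissible instance.}\tag{3}$$

With equal gains, $\Gamma=|h|^2P^{tot}/\sigma^2$. Gains within constant factors of each other change the results only by constants.

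A peak power limit gives a constraint of the form (2). So does privacy when it is certified by channel noise, as in [1]: an end-to-end budget $(\epsilon,\xi)$ corresponds to $\Theta=\epsilon^2/(8\ln(1.25/\xi))$. We let $\Theta$ be the smaller of the two caps.

Define
$$S_{\rm dev}=N^2\Theta,\qquad S_{\rm sum}=N\Gamma.$$
There is no loss in taking $\Gamma\le N\Theta$. We consider $\Theta\le1$ and $\Gamma\ge1/N$, so that
$$1\le S_{\rm sum}\le S_{\rm dev}\le N^2.$$

The map $\Phi$ is increasing and $\Phi(1)\le1$, so $(r_i)$ is nonincreasing. Moreover $r_i^{d+1}\le r_{i-1}^{d-1}/S_{\rm sum}$. Therefore
$$r_I^2\le2/S_{\rm sum}\quad\text{for }I\ge I_0:=\lfloor(\ln N)^{1/10}\rfloor.\tag{4}$$

## III. Privacy and Convergence Analysis of Curvature-Based Aggregation

### A. The Scheme

The BS maintains a cube $\mathcal C\subseteq\mathcal M$ of side $R$, initially $\mathcal M$. Level $l$ of its dyadic tree consists of $2^{ld}$ cells. For a cell $\mathsf c$ with parent $\mathsf c'$, let $g_k(\mathsf c)$ be the average of $\nabla L_k$ over $\mathsf c$, and put $\Delta_k(\mathsf c)=g_k(\mathsf c)-g_k(\mathsf c')$. Let $\Lambda=C\sqrt I\ln N$ with $C$ large.

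**Algorithm 1 (one round).**

1. Put $s=\max\{\Phi(R),S_{\rm sum}^{-1/2}\}$. Let $J\ge0$ be the smallest integer with $R2^{-J}\le s$.
2. With $c$ small, set the two alignment coefficients by
$$\nu_0^2=\frac{c\,\Gamma}{NI},\qquad \nu_1^2=\frac cI\,2^{-J(d-1)}\min\Big\{\Theta,\frac{\Gamma}{NR}\Big\}.$$
3. The signal $u_{k,i}$ consists of $\nu_0g_k(\mathcal C)$ and of $\nu_1\Delta_k(\mathsf c)$ for all cells of levels $1,\dots,J$.
4. The BS rescales and sums along the tree to estimate the average of $\nabla L$ over each level-$J$ cell. It sets $\hat m$ to the center of the cell whose estimate has the smallest norm.
5. It replaces $\mathcal C$ by a subcube of side $\min\{R,\Lambda s\}$ containing all points of $\mathcal C$ within $\ell_\infty$ distance $\Lambda s/2$ of $\hat m$.

### B. Privacy and Power Analysis

The energy of device $k$ is governed by its curvature in the current cube,
$$\kappa_k=R^{1-d}\int_{\mathcal C}\operatorname{tr}\nabla^2L_k .$$

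**Lemma 1.** Under Assumption 1,
$$0\le\kappa_k\le2d\varpi,\qquad \sum_{\mathsf c\text{ of level }l}\|\Delta_k(\mathsf c)\|^2\le C\kappa_k2^{l(d-1)}.$$
On an admissible instance, also $\frac1N\sum_k\kappa_k\le d\zeta R$.

*Proof:* The divergence theorem gives $\kappa_k\le2d\varpi$, and $\operatorname{tr}\nabla^2L\le d\zeta$ gives the bound on the average. The Hessian of $L_k$ is positive semidefinite, so its norm is at most its trace. The $L^1$ Poincaré inequality on the parent cell then gives
$$\|\Delta_k(\mathsf c)\|\le C(R2^{-l})^{1-d}\int_{\mathsf c'}\operatorname{tr}\nabla^2L_k.$$
Sum over the level and use $\|\Delta_k(\mathsf c)\|\le2\varpi$. ∎

**Lemma 2.** Algorithm 1 satisfies (2) and (3). If $\epsilon=\sqrt{8\Theta\ln(1.25/\xi)}<1$, its whole transcript is $(\epsilon,\xi)$-DP with respect to replacing one device's loss.

*Proof:* By Lemma 1, device $k$ spends at most $\nu_0^2\varpi^2+C\nu_1^2\kappa_k2^{J(d-1)}$ in a round. For small $c$, this is at most $\Theta/I$, and its sum over $k$ is at most $\Gamma/I$.

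Each round is thus a Gaussian mechanism with unit noise and sensitivity at most $2\sqrt{\Theta/I}$. Their adaptive composition is at least as private as one Gaussian mechanism with sensitivity $2\sqrt\Theta$ [14]. The standard calibration [13] gives the stated $\epsilon$. ∎

### C. Convergence Analysis

**Theorem 1.** On every admissible instance, Algorithm 1, run with $\min\{I,I_0\}$ rounds, achieves
$$\mathbb E[L(\hat m)-L(m^*)]\le(\ln N)^{3d}\big(r_I^2+1/S_{\rm sum}\big).$$

*Proof:* See Appendix A. ∎

Lemma 1 explains the two terms in (1). As the cube shrinks, the average curvature falls in proportion to $R$, while a single device may keep curvature of order one. A shared budget can be moved to such devices. A per-device budget cannot.

## IV. Aggregation Rounds under Limited Power and Privacy Budgets

### A. Problem Formulation and Converse

Define the minimax gap
$$\mathsf G_I=\inf\ \sup\ \mathbb E[L(\hat m)-L(m^*)].$$
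The infimum is over all $I$-round protocols satisfying (2) and (3), and the supremum is over admissible instances.

**Lemma 3 (noise floor).** Every protocol satisfying (3) has worst-case expected gap at least $c/S_{\rm sum}$.

*Proof:* Let $q=\lceil\sqrt{N/\Gamma}\rceil$, and form $\lfloor N/q\rfloor\ge N/(2q)$ blocks of $q$ devices. Each device of block $l$ holds $\frac12\|m\|^2-X_lm_1$. The $X_l$ are independent and uniform on $2^{16}$ equally spaced points spanning $[0,\frac12]$. Leftover devices hold $\frac12\|m\|^2$.

Some block $l$ has expected energy at most $2q\Gamma/N$. By Cauchy–Schwarz, its summed signal has expected energy at most $2q^2\Gamma/N\le8$. Condition on the coins and the other blocks. The expected relative entropy of the transcript from the transcript with block $l$ silent is half this energy. Hence the conditional mutual information between $X_l$ and the transcript is at most $4$ nats.

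By Fano's inequality, any guess of $X_l$ is wrong with probability at least $1/2$. Distinct values of $X_l$ move $m^*$ by at least $cq/N$, so the expected gap is at least $cq^2/N^2\ge c/S_{\rm sum}$. ∎

**Theorem 2.** For every $I\ge1$,
$$e^{-C(\ln N)^{3/4}}\big(r_I^2+1/S_{\rm sum}\big)\ \le\ \mathsf G_I\ \le\ (\ln N)^{3d}\big(r_I^2+1/S_{\rm sum}\big).$$
The lower bound remains true if (2) is imposed on only half of the devices.

*Proof:* The upper bound is Theorem 1 together with Lemma 2. The lower bound is proved in Appendix C, using two lemmas from Appendix B. ∎

### B. Optimal Number of Aggregation Rounds

Write $S=S_{\rm sum}$, and suppose that $S\ge N^\alpha$ for a fixed $\alpha>0$. Let $I^*$ be the smallest $I$ with $\mathsf G_I\le(\ln N)^{4d}/S$. This is the number of rounds needed to reach the noise floor up to logarithms.

**Corollary 1 (privacy or peak power is binding).** If $S_{\rm dev}=S$, then
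$$\mathsf G_I=S^{-1+\left(\frac{d-1}{d+1}\right)^I+o(1)},\qquad \frac14-o(1)\le\frac{I^*\ln\frac{d+1}{d-1}}{\ln\ln N}\le1+o(1).$$

*Proof:* Recursion (1) becomes $r_i^{d+1}=r_{i-1}^{d-1}/S$, so $\ln(Sr_I^2)=(\frac{d-1}{d+1})^I\ln S$. By Theorem 2, the floor is reached once this quantity is at most $1$. It is not reached while this quantity exceeds $2C(\ln N)^{3/4}$. ∎

This covers a fixed privacy budget with ample power, where $S$ has order $N^2$.

**Corollary 2 (sum power is binding).** If $S_{\rm dev}\ge S^{3/2}$, then
$$\mathsf G_I=S^{-\min\left\{1,\ 2-2\left(\frac d{d+1}\right)^I\right\}+o(1)},\qquad I^*=\left\lceil\frac{\ln2}{\ln(1+1/d)}\right\rceil$$
for large $N$. More generally, if $S_{\rm dev}\ge S^{1+\delta}$ with $0<\delta\le\frac12$, then $I^*\le\lceil(d+1)/(2\delta)\rceil$.

*Proof:* In the first case, $r_i^{d+1}=r_{i-1}^d/S$ as long as $r_{i-1}\ge S^{-1/2}$. This gives the exponent. It also gives $I^*$, since $(d/(d+1))^I$ never equals $1/2$. In the general case, $(r_i/r_{i-1})^{d+1}\le S^{-\delta}$ as long as $r_{i-1}\ge S^{-1/2}$. ∎

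This covers fixed privacy and sum power budgets, where $S$ has order $N$ and $S_{\rm dev}$ has order $N^2$.

### C. Scheduling Must Depend on the Data

**Corollary 3.** Let $\Gamma\le N/2$. Suppose that a protocol assigns energy caps $\Theta_k$ in advance, with $\sum_k\Theta_k\le\Gamma$. Then its worst-case gap is at least $S^{-1+(\frac{d-1}{d+1})^I-o(1)}$, and it needs $\Omega(d\ln\ln N)$ rounds to reach the floor.

*Proof:* At least half of the devices have $\Theta_k\le2\Gamma/N$. Apply the last sentence of Theorem 2 with $S_{\rm dev}=2S$, and argue as in Corollary 1. ∎

Choosing a scheduled set and an alignment coefficient from the channel gains, as in [1], is an allocation of this kind. In the regime of Corollary 2, it loses a polynomial factor for every fixed $I\ge2$, whatever local training is used.

## V. Numerical Illustration

Table I evaluates Corollaries 1–3 for $d=4$.

**Table I.** The exponent $x$ in the minimax gap $S^{-x+o(1)}$.

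| Rounds $I$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Per-device budget binding, or fixed allocation | 0.400 | 0.640 | 0.784 | 0.870 | 0.922 |
| Sum budget binding | 0.400 | 0.720 | 0.976 | 1 | 1 |

The exponents agree after one round and in the limit. They differ at every fixed $I\ge2$.

## VI. Conclusion

Recursion (1) determines the minimax gap of OTA-FL, up to $N^{o(1)}$, for every number of rounds. Budgets that give the same noise floor can require very different numbers of rounds, because only a shared budget can follow the curvature of the local losses. We have not settled $d\in\{2,3\}$, dimensions growing with $N$, widely unequal gains, or the exact constant in Corollary 1.

## Appendix A: Proof of Theorem 1

By (4), we may assume $I\le I_0$. Consider a round in which $m^*\in\mathcal C$. Since $s\ge1/N$, we have $J=O(\ln N)$. If $J\ge1$, then $2^J\le2R/s$.

Each coordinate of each cell estimate has a centered Gaussian error of variance
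$$\frac1{N^2\nu_0^2}+\frac J{N^2\nu_1^2}\le CI\Big(\frac1{S_{\rm sum}}+J\,\frac{\Phi(R)^{d+1}}{s^{d-1}}\Big)\le CIs^2\ln N.$$
There are $O(N^d)$ cells. With probability at least $1-N^{-3}$, all errors therefore have norm at most $Cs\sqrt I\ln N$.

On the cell containing $m^*$, the gradient has norm at most $\zeta\sqrt d\,s$. Hence
$$\|\hat m-m^*\|\le\|\nabla L(\hat m)\|\le Cs\sqrt I\ln N\le\Lambda s/2,$$
and the next cube contains $m^*$.

We have $\Phi(Kr)\le K^{d/(d+1)}\Phi(r)$ for $K\ge1$, and $\Phi(S_{\rm sum}^{-1/2})\le S_{\rm sum}^{-1/2}$. By induction, the side after round $i$ is at most $\Lambda^{d+1}\max\{r_i,S_{\rm sum}^{-1/2}\}$.

Smoothness now bounds the gap by $C\Lambda^{2d+2}(r_I^2+1/S_{\rm sum})$. Failures add $O(IN^{-3})$ to its expectation. Finally, $\Lambda^{2d+2}=O((\ln N)^{2.1(d+1)})=o((\ln N)^{3d})$. ∎

## Appendix B: Two Auxiliary Lemmas

### A. Detecting a Hidden Bias

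One could divide the receiver noise among the devices, as noted in [10]. Here that would let each device reveal its entire loss. We instead change the data law one device at a time, as in [9], and control feedback through a second noisy copy of the aggregate.

Consider $n$ devices holding pairs $(\omega_k,\beta_k)$. The $\omega_k$ are i.i.d. with law $Q_0$, and $\beta_k=\pm1$. The devices use finitely many slots
$$Y_i=\sum_ku_{k,i}(\omega_k,\beta_k,Y_{<i})+Z_i,\qquad \sum_i\|u_{k,i}\|^2\le\Theta'.$$
In an initial block of slots, the signals do not depend on the signs. After that block, the signs are drawn independently with means $t\pi(\omega_k)$. The bias $\pi$ takes values in $[-\frac12,\frac12]$ and may depend on the outputs of the block. Call the resulting law $\mathbb P_t$, for $0\le t\le1$.

Let $Q$ be the product of $Q_0$ and a uniform sign. For an output sequence $y$, let $u_k=u_k(\omega,\beta;y)$ be the concatenated signal. Fix $q>1$, put $\lambda=1+q^2$, and define the following functions of $(y,w)$:
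$$\ell_k=e^{\langle u_k,w\rangle-\lambda\|u_k\|^2/2},\qquad D_k=\int\ell_k\,dQ,\qquad V_k=\int\beta\pi(\omega)\ell_k\,dQ,\qquad J_k=\frac{V_k^2}{D_k}.$$
Then $|V_k|\le D_k/2$ and $J_k\le D_k$. With independent standard Gaussian vectors $G$ and $G'$, put
$$A_k(y,w)=\mathbb E\,J_k\big(y,\,w+\sqrt{q^2-q^{-2}}\,G'\big),\qquad A=\frac1n\sum_kA_k,\qquad W=Z+G/q.$$

**Lemma 4.** For every $\gamma>0$, the total variation distance between the laws of $Y$ under $\mathbb P_1$ and $\mathbb P_0$ is at most
$$\mathbb P_0\{A(Y,W)>\gamma\}+n\,e^{\Theta'}(2\gamma)^{1/2-1/\lambda}.$$

*Proof:* Let $\mathbb E_{t,k}$ refer to the experiment $\mathbb P_t$ with device $k$ removed from all slots.

The joint density of the data and $(Y,W)$ is proportional to
$$\prod_k\big(1+t\beta_k\pi(\omega_k)\big)\ e^{-\|z\|^2/2-q^2\|w-z\|^2/2},\qquad z=y-\sum_ku_k.$$
Restoring a removed device $k$ replaces $z$ by $z-u_k$. This multiplies the Gaussian factor by $\ell_k(y,z-q^2(w-z))$. Consequently, for bounded $\Psi=\Psi(Y,W)$,
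$$\mathbb E_t\Psi=\mathbb E_{t,k}\big[\Psi\cdot(D_k+tV_k)(Y,Z-qG)\big],\qquad \frac{d}{dt}\mathbb E_t\Psi=\sum_k\mathbb E_{t,k}\big[\Psi\,V_k(Y,Z-qG)\big].\tag{5}$$

Let $\mathcal A=\{A\le\gamma\}$. Apply (5) to $\Psi=1_{\mathcal A}1_{\{Y\in\mathcal E\}}$ for an arbitrary event $\mathcal E$. The distance is at most
$$\mathbb P_0(\mathcal A^c)+\int_0^1\sum_k\mathbb E_{t,k}\big[1_{\mathcal A}\,|V_k(Y,Z-qG)|\big]\,dt.\tag{6}$$

Condition on $(Y,Z)=(y,z)$ and define
$$f_1(x)=1_{\mathcal A}(y,z+x/q)\,D_k(y,z-qx),\qquad f_2(x)=J_k(y,z+qx).$$
Norms below are taken under the standard Gaussian measure. By Cauchy–Schwarz, the conditional expectation in (6) is at most $(\|f_1\|_1\|f_2\|_1)^{1/2}$.

We use Borell's reverse hypercontractive inequality [15], in its two-function form (see also [16]). It states that
$$\mathbb E f_1(G)f_2(\tilde G)\ge\|f_1\|_{1-\vartheta}\,\|f_2\|_{1-\vartheta}$$
for nonnegative $f_1,f_2$ and standard Gaussian vectors $G,\tilde G$ with correlation $\vartheta\in[0,1)$. For $\vartheta=q^{-2}$, its left side is
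$$X_k:=\mathbb E_G\big[f_1(G)\,A_k(y,z+G/q)\big].$$

Hölder's inequality gives $\|f\|_1\le\|f\|_{1-\vartheta}^{1-2/\lambda}\|f\|_2^{2/\lambda}$. Therefore
$$\|f_1\|_1\|f_2\|_1\le X_k^{1-2/\lambda}\,\big(\mathbb E_GD_k(y,z+qG)^2\big)^{2/\lambda}.$$

The blocks of $Z+qG$ are $\mathcal N(0,\lambda\,\mathrm{Id})$ and independent of the past. Hence $\mathbb E_{t,k}D_k(Y,Z+qG)^2\le e^{\lambda\Theta'}$.

Since $D_k\le2(D_k+tV_k)$, the first identity in (5) gives $\mathbb E_{t,k}X_k\le2\mathbb E_t[1_{\mathcal A}A_k]$. The average of this over $k$ is at most $2\gamma$. Hölder's inequality and concavity now bound the sum in (6) by $n(2\gamma)^{1/2-1/\lambda}e^{\Theta'}$. ∎

### B. Near-Orthogonality of Ridge Perturbations

From now on $\omega=(a,b)$ describes a hyperplane. Under $Q_0$, the vector $a$ is uniform on the unit sphere and $b$ is independently uniform on $[-b_0,b_0]$, where $b_0=2\sqrt d$. Put $H=6d+9$ and
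$$\psi(t)=\sum_{l=0}^{d+1}(-1)^l\binom{d+1}l\psi_0(t-6l),\qquad \psi_0(t)=\min\{1,(3-|t|)_+\}.$$
The function $\psi$ is Lipschitz, vanishes outside $[-H,H]$, and equals $1$ on $[-2,2]$.

The next bound is a single-scale form of the Fourier computation behind the ridgelet transform [17].

**Lemma 5.** Let $\chi(t)$ be $\psi(t)$ or $t\psi(t)$. For $s>0$ and $f\in L^2(Q_0)$,
$$\int_{\mathbb R^d}\left|\int\chi\Big(\frac{\langle a,v\rangle-b}s\Big)f\,dQ_0\right|^2dv\le Cs^{d+1}\int f^2\,dQ_0.$$

*Proof:* Since $\hat\psi(\tau)=\hat\psi_0(\tau)(1-e^{-6\mathrm i\tau})^{d+1}$, both choices satisfy $|\hat\chi(\tau)|^2\le C|\tau|^{d-1}$ for all $\tau$.

Extend $f$ by zero, and let $\hat f$ be its Fourier transform in $b$. The inner integral is a constant times
$$\iint s\,\hat\chi(s\tau)\,\hat f(a,\tau)\,e^{\mathrm i\tau\langle a,v\rangle}\,d\tau\,da.$$
Treat $\tau>0$ and $\tau<0$ separately, with $\tau a$ as the frequency in polar coordinates. Plancherel's theorem in $\mathbb R^d$ bounds the left side by
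$$C\iint s^2|\hat\chi(s\tau)|^2\,|\tau|^{1-d}\,|\hat f|^2\,d\tau\,da\le Cs^{d+1}\int f^2\,dQ_0.\qquad∎$$

## Appendix C: Proof of the Lower Bound in Theorem 2

Put $\eta=\exp(-(\ln N)^{3/4})$. Write $X\lesssim X'$ if $X\le\eta^{-o(1)}X'$, uniformly over protocols, budgets and $I\le I_0$.

By Lemma 3, we may assume
$$r_I\ge\eta^{-6(d+3)}S_{\rm sum}^{-1/2}.$$
Then $I\le I_0$ by (4), and $r_j\le r_{j-1}/2$ for $j\le I$ by (1). Define
$$s_j=\eta^{d+1}r_j,\qquad \hat s_j=\sqrt{s_j/N}.$$

Since $S_{\rm dev}\le N^2$, we have $(Nr_j)^{d+1}\ge(Nr_{j-1})^{d-1}$. As $d\ge4$, this gives $\sqrt{Nr_{j-1}}\le(Nr_j)^{5/6}\le\eta^{d+3}Nr_j$. Hence, for $1\le j\le I$,
$$\hat s_j\le\hat s_{j-1}\le\sqrt{r_{j-1}/N}\le\eta^2s_j.\tag{7}$$
Recursion (1) also gives
$$s_j^{d+1}\,s_{j-1}^{-d}\,\min\{s_{j-1}S_{\rm dev},S_{\rm sum}\}\le\eta^{d+1}.\tag{8}$$

We will build points $v_1,v_2,\dots$ at ever finer scales. Group $j$ of the devices hides a perturbation at $v_j$ that moves the minimizer to $v_{j+1}$. The perturbation cannot be detected until $v_j$ is known, so each round uncovers only one point.

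### Step 1: The random instance

Form $I$ groups of $n=\lfloor N/(2I)\rfloor$ devices, all subject to (2). Let $\varphi(t)$ be $t/H$ clipped to $[-1,1]$, and let $g(t)=(1-|t|)_+/H$.

A device in group $j$ has an independent hyperplane $(a,b)\sim Q_0$ and a sign $\beta$. Its loss has gradient
$$m+a\,(\varphi+\beta g)\Big(\frac{\langle a,m\rangle-b}{s_j}\Big).$$
This is a regularized Huber-type regression loss. It is convex because $|g'|\le\varphi'$.

Let $F_j$ and $B_j$ be the contributions of the $\varphi$ terms and the $\beta g$ terms of group $j$ to $L$. Integration over $b$ and $a$ gives $\mathbb E\nabla F_j(m)=nm/(Nb_0d)$ on $\mathcal M$. Put $\mu=1+In/(Nb_0d)$.

Draw $e_0,\dots,e_I$ independently and uniformly from the unit ball, and put
$$c_j=\frac{n\eta s_j}{2Nb_0Hd}\,e_j.$$
The remaining devices hold $\frac12\|m\|^2+\frac N{N-In}\langle c_0,m\rangle$. Define
$$L^{(i)}(m)=\tfrac12\|m\|^2+\langle c_0,m\rangle+\sum_jF_j(m)+\sum_{j<i}B_j(m),$$
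so that $L=L^{(I+1)}$.

Start from $o_1=0$ and $v_1=-c_0/\mu$. Before the protocol begins, carry out the following for $i=1,\dots,I$.

1. For every group $j\ge i$, form the *probe* $\hat s_i^{-1}\nabla F_j(v_i)+\mathcal N(0,\mathrm{Id})$, with fresh noise.
2. Obtain $\tilde g_i$ from $\nabla L^{(i)}(v_i)$ by replacing each $\nabla F_j(v_i)$, $j\ge i$, with $\hat s_i$ times its probe. Set
$$o_{i+1}=v_i-\tilde g_i/\mu,\qquad v_{i+1}=o_{i+1}-c_i/\mu.$$
3. Draw the signs of group $i$ independently, with means
$$\pi_i(a,b)=\eta\,\langle e_i,a\rangle\,\psi\Big(\frac{\langle a,v_i\rangle-b}{s_i}\Big).$$

The probes let the chain follow the empirical loss while depending only weakly on any one hyperplane. Given $o_{i+1}$, the point $v_{i+1}$ is uniform on a ball of radius $\rho_i$, where $\eta s_i\lesssim\rho_i\le\eta s_i$.

### Step 2: Location of the minimizer

Write $F=\sum_jF_j$. With probability at least $1-N^{-5}$, the following hold for all $m,m'\in\mathcal M$ and $1\le j\le i\le I$.

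- **(a)** At most $4nHs_j/b_0$ devices of group $j$ have $|\langle a,m\rangle-b|\le Hs_j$.
- **(b)** $\|\nabla F(m)-(\mu-1)m\|\lesssim N^{-1/2}$. If $\|m-m'\|\le s_i$, then $\|\nabla F(m)-\nabla F(m')-(\mu-1)(m-m')\|\lesssim\hat s_i$.
- **(c)** Suppose $m,m'$ are within $s_j$ of $v_j\in\mathcal M$. Then $\|\nabla B_j(m)-c_j\|\lesssim\hat s_j$. If also $\|m-m'\|\le s_i$, then $\|\nabla B_j(m)-\nabla B_j(m')\|\lesssim\hat s_i$.
- **(d)** All probe noises have norm at most $\ln N$.

By monotonicity, the increment of a $\varphi$ term has mean absolute value $O(\|m-m'\|)$. The increment of a $g$ term is no larger, and a $g$ term is nonzero with probability $O(s_j)$. Also $Ns_i\ge\eta^{-4}$ by (7). Bernstein's inequality and a union bound over a net of polynomial size give (b). They also give (a), after doubling the slab at each net point. Item (d) is a Gaussian tail bound.

For (c), write $\beta=\pi_j+(\beta-\pi_j)$. For fixed values of $(v_j,e_j)$, the first part is an i.i.d. sum. Its mean is exactly $c_j$, because the factor $\psi$ equals $1$ wherever the $g$ term is nonzero. Include $(v_j,e_j)$ in the net to make the bound uniform. The second part is conditionally a sum of independent centered terms, so Hoeffding's inequality applies. The required sums of squares are $O(Ns_j)$ and $O(Ns_i)$, by the same Bernstein bound.

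By (a), $\mathrm{Id}\preceq\nabla^2L\preceq(1+8In/(Nb_0))\,\mathrm{Id}\preceq2\,\mathrm{Id}$ on $\mathcal M$. Also $\|\nabla L(0)\|<1$, so $m^*\in\mathcal M$. Thus (a) makes the instance admissible **for every choice of signs**.

We next show by induction that $\|\nabla L^{(i)}(v_i)\|\lesssim\eta^2s_i$ for $i\le I$. For $i=1$, use (b) and (7).

If the claim holds up to $i$, then $\|v_{i+1}-v_i\|\lesssim\eta s_i$, so this distance is at most $s_i/2$. Hence $v_{i+1}$ lies in $\mathcal M$ and within $s_j$ of $v_j$ for all $j\le i$. By (b) and (c), $\nabla L^{(i+1)}(v_{i+1})$ differs by $\lesssim\hat s_i$ from
$$\nabla L^{(i)}(v_i)+\mu(v_{i+1}-v_i)+c_i=\nabla L^{(i)}(v_i)-\tilde g_i.$$
By (d), its norm is therefore $\lesssim\hat s_i$, and (7) continues the induction. At $i=I$, strong convexity gives
$$\|m^*-v_{I+1}\|\lesssim\eta^2s_I,\qquad\text{so}\qquad\|m^*-v_{I+1}\|=o(\rho_I).\tag{9}$$

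### Step 3: Hybrid experiments

Let $\mathsf H_j$ be the experiment in which groups $1,\dots,j$ receive their biases and the later groups receive uniform signs. The construction above is $\mathsf H_I$.

Write the channel noise as $Z_i=I^{-1/2}\sum_jZ_i^j$, with independent standard Gaussian terms. Give group $j$ the virtual output
$$Y_i^j=\sqrt I\sum_{k\in\text{group }j}u_{k,i}+Z_i^j.$$
These outputs and the losses of the ungrouped devices determine $Y_i$, given the coins and the past.

Let $\mathbf Y^j$ consist of the $j$ probes of group $j$, followed by $Y^j_1,\dots,Y^j_j$. A device contributes energy at most $1/(Ns_i)$ to probe $i$. Its total energy in $\mathbf Y^j$ is thus at most $\Theta'=I+1$.

Generate the signs using independent uniform variables. Let $\Xi_j$ collect all primitive randomness outside group $j$:

- the protocol coins and $e_0,\dots,e_I$;
- the other groups' hyperplanes and uniform variables;
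- the other groups' noises and their auxiliary Gaussian vectors $G$ from Lemma 4.

Under both $\mathsf H_j$ and $\mathsf H_{j-1}$, the variables $Y_{\le j}$ and $v_1,\dots,v_{j+1}$ are the same causal functions of $(\Xi_j,\mathbf Y^j)$. Let $\delta_j$ be the total variation distance between the two laws of this pair.

Given $\Xi_j$, group $j$ is exactly in the setting of Lemma 4, with the probes as the initial block. Apply the lemma with $\lambda=(\ln N)^{1/3}$ and $\gamma=\eta^{1/2}N^{-2}$, and let $\mathcal B_j$ be the event $\{A>\gamma\}$. Averaging over $\Xi_j$ gives
$$\delta_j\le\mathsf H_{j-1}(\mathcal B_j)+\eta^{1/4-o(1)}.$$

The event $\mathcal B_j$ depends only on the coins, $Y_{<j}$, $v_1,\dots,v_j$, $e_j$, and the Gaussian vectors of group $j$. For $j\ge2$, it is therefore a function of $(\Xi_{j-1},\mathbf Y^{j-1})$. With $\delta_0=0$ and $\mathsf H_{-1}=\mathsf H_0$, we obtain
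$$\delta_j\le\delta_{j-1}+\mathsf H_{j-2}(\mathcal B_j)+\eta^{1/4-o(1)}.\tag{10}$$

### Step 4: The event $\mathcal B_j$ is unlikely

Work under $\mathsf H_{j-2}$, using the notation of Lemma 4 for group $j$. By the definition of $A$,
$$\mathbb EA=\frac1n\sum_k\mathbb EJ_k,$$
where $J_k$ is evaluated at $w=Z+qG$. We show that $\mathbb EA\lesssim\eta N^{-2}$.

*Likelihood bounds.* Consider a product of factors $\exp(\langle u_i,w_i\rangle-\lambda'\|u_i\|^2/2)$. Here the $u_i$ are predictable with total energy at most $\Theta'$, the $w_i$ are fresh $\mathcal N(0,\lambda'\mathrm{Id})$ vectors, and $\lambda'\le\lambda$.

The partial products form a martingale with fourth moment at most $e^{6\lambda\Theta'}\lesssim1$. By the exponential maximal inequality, they all lie in $[1/M,M]$ except with probability $N^{-24}$, where
$$M=\exp\big(\lambda\Theta'+7\sqrt{\lambda\Theta'\ln N}\big)\lesssim1.$$

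By Markov's inequality, $D_k\ge1/(2M)$ except with probability $2N^{-24}$. Let $\mathcal G$ be the event that all probe blocks of $w$ have norm at most $\ln N$. It fails with probability at most $N^{-24}$. Since $J_k\le D_k$, Cauchy–Schwarz gives
$$\mathbb EJ_k\lesssim\mathbb E[V_k^21_{\mathcal G}]+N^{-10}.\tag{11}$$

Factor $\ell_k=\ell^{\rm old}(\omega)\,\ell^{\rm new}(\omega)\,\ell_k^{\rm air}(\omega,\beta)$. The factors correspond to the probes before probe $j$, to probe $j$, and to the protocol rounds. Put
$$f_k(\omega)=\tfrac12\,\ell^{\rm old}(\omega)\big(\ell_k^{\rm air}(\omega,1)-\ell_k^{\rm air}(\omega,-1)\big).$$
Then $V_k=\int\pi_j\,\ell^{\rm new}f_k\,dQ_0$, and $\ell^{\rm old}\le2$ on $\mathcal G$.

Whatever $e_{j-1}$ is, $\pi_j$ is supported in
$$\mathcal S=\{(a,b):|\langle a,o_j\rangle-b|\le\rho_{j-1}+Hs_j\},\qquad Q_0(\mathcal S)=O(s_{j-1}).$$

*Using the two budgets.* We claim that
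$$\frac1n\sum_k\mathbb E\Big[1_{\mathcal G}\int_{\mathcal S}f_k^2\,dQ_0\Big]\lesssim\min\Big\{s_{j-1}\Theta,\ \frac\Gamma N\Big\}.\tag{12}$$

Conditionally on everything that precedes the protocol, (2) gives $\mathbb E(\ell_k^{\rm air}-1)^2\le e^{\lambda I\Theta}-1\lesssim\Theta$ for each $(\omega,\beta)$. The set $\mathcal S$ is already fixed at that time. This proves the first bound.

For the second, let $\mathcal E_k(\omega,\beta)\le1$ be the energy that device $k$ would spend in rounds $1,\dots,j$ of the realized transcript if it held $(\omega,\beta)$. Martingale increments are orthogonal, so
$$\mathbb E(\ell_k^{\rm air}-1)^2=\sum_{i\le j}\mathbb E\Big[(\ell^{\rm air}_{k,<i})^2\big(e^{\lambda I\|u_{k,i}\|^2}-1\big)\Big]\lesssim\mathbb E\,\mathcal E_k(\omega,\beta)+N^{-10}.$$

We must compare this hypothetical energy with the energy actually spent. Let $\mathbb E'$ refer to the experiment with device $k$ removed from all slots. Let $\ell'(\omega,\beta)$ be the likelihood ratio for restoring it with data $(\omega,\beta)$. This is a product of the above kind with $\lambda'=1$. Using its upper bound and then its lower bound gives
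$$\mathbb E\int\mathcal E_k\,dQ=\mathbb E'\Big[\int\ell'\,dQ\int\mathcal E_k\,dQ\Big]\le M^2\,\mathbb E'\int\ell'\mathcal E_k\,dQ+N^{-10}.$$

The last expectation is the actual expected energy of device $k$ in these rounds. By Step 2, the instance is admissible except with probability $N^{-5}$. So (3) bounds the sum of these energies by $\Gamma+N^{-4}\le2\Gamma$. This proves (12).

*Averaging over the hidden location.* Under $\mathsf H_{j-2}$, the vector $e_{j-1}$ is independent of $(f_k,o_j,e_j,w)$. For $j\ge2$, this holds because group $j-1$ and all later groups have uniform signs. For $j=1$, it holds because the first-round encoders use no feedback.

Condition on $(f_k,o_j,e_j,w)$. Then $v_j$ is uniform on a ball of radius $\rho_{j-1}$. Put $t=(\langle a,v_j\rangle-b)/s_j$, and let $w'$ be the block of $w$ for probe $j$. On the support of $\pi_j$, the function $\varphi$ is linear. Hence, on $\mathcal G$,
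$$\ell^{\rm new}=1+\frac{\langle a,w'\rangle\,t}{H\sqrt{Ns_j}}+O\Big(\frac{\ln^2N}{Ns_j}\Big).$$

The first two terms contribute a bounded number of integrals of the kind in Lemma 5, with coefficients $O(\eta)$. In them, $f$ is $f_k1_{\mathcal S}$ multiplied by one or two coordinates of $a$.

The remainder is supported on $\{|t|\le H\}$. This slab has $Q_0$-measure $O(s_j)$, and it contains any given hyperplane with probability $O(s_j/\rho_{j-1})$. Lemma 5 and Cauchy–Schwarz therefore give, on $\mathcal G$,
$$\mathbb E_{v_j}V_k^2\lesssim\eta^2\left(\frac{s_j^{d+1}}{\rho_{j-1}^d}+\frac1{N^2\rho_{j-1}}\right)\int_{\mathcal S}f_k^2\,dQ_0.$$

Now use $\eta s_{j-1}\lesssim\rho_{j-1}$ together with (8), (11) and (12). We obtain
$$\mathbb EA\lesssim(\eta^3+\eta\Theta)N^{-2}\lesssim\eta N^{-2}.$$
Markov's inequality gives $\mathsf H_{j-2}(\mathcal B_j)\lesssim\eta^{1/2}$. Summing (10) over $j\le I\le I_0$ yields $\delta_I=o(1)$.

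### Step 5: Conclusion

Under $\mathsf H_{I-1}$, the vector $e_I$ is independent of $(\hat m,o_{I+1})$. So the event $\|\hat m-v_{I+1}\|\le\rho_I/2$ has probability at most $2^{-d}$. This event is determined by $(\Xi_I,\mathbf Y^I)$. Its probability under $\mathsf H_I$ is therefore at most $2^{-d}+o(1)$.

By (9), with probability at least $1/2$ under $\mathsf H_I$, the instance is admissible and $\|\hat m-m^*\|\ge\rho_I/4$. The instance is generated independently of the protocol's coins and channel noise. By strong convexity, some admissible instance thus has expected gap at least
$$\rho_I^2/64\ \ge\ \eta^{2d+5}\,r_I^2.$$
Since $r_I^2\ge1/S_{\rm sum}$, the lower bound follows. Constraint (2) was used only for the $In\le N/2$ grouped devices. ∎
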